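\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Critical Discount Rate for Bounded Solutions of\\ Scalar Infinitely Anticipated BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study scalar Infinitely Anticipated Backward Stochastic Differential Equations (IABSDEs) on $[0,\infty)$. The generator is Lipschitz, decreases in $Y$ at rate at least $\rho$, and anticipates $(Y,Z)$ through a probability measure $\alpha$ on $(0,\infty)$ and random densities bounded by one. Solutions have bounded $Y$, and $Z$ has bounded conditional energy on unit intervals. For given Lipschitz constants, the one for the anticipated $Z$ being positive, we find the exact rate $\rho^*$ above which every such equation has a unique solution. For $\rho\le\rho^*$, existence and uniqueness each fail for some linear equation of the class. The rate $\rho^*$ is the stability boundary of one reflected delay equation, and it strictly exceeds the Lipschitz constant $\beta$ of the anticipated $Y$. For every $\alpha$, we determine $\log(\rho^*-\beta)$ to leading order as the time scale $\delta$ of $\alpha$ tends to zero. The gap is exponentially small in $1/\delta$ exactly when $\int e^{\kappa\sqrt\theta}\alpha(d\theta)<\infty$ for some $\kappa>0$, and it is $\delta^{q+o(1)}$ for tails of order $\theta^{-q}$. For $\rho>\rho^*$, $C^1$ data with bounded derivatives and a compact convex control set, we also obtain an infinite horizon maximum principle with no transversality assumption.

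\section{Introduction}

Anticipated BSDEs, introduced by Peng and Yang \cite{PY}, describe quantities whose present value depends on forecasts of their own future. Cheng and Yang \cite{CY} allowed the forecasts to reach arbitrarily far. Cheng \cite{C} derived a maximum principle for controlled equations of this kind, with an Infinitely Delayed Stochastic Differential Equation (ISDDE) as adjoint, and applied it to climate policy. In these works the equation holds up to a finite time $T$, and the whole path after $T$ is prescribed. Forecasts beyond $T$ are therefore data. For a long-run model, one needs to know when the equation determines its own future and when the prescribed path is forgotten.

Without anticipation there is a classical answer. Briand and Hu \cite{BH} and Royer \cite{R} proved that a scalar Lipschitz BSDE with bounded $f(t,0,0)$ has a unique bounded solution on $[0,\infty)$ for \emph{every} positive discount rate, however large the Lipschitz constant in $Z$ is. This fact underlies ergodic BSDEs \cite{FHT}. Its proof uses Girsanov's theorem, that is, the positivity of the adjoint process.

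Once $Z$ is anticipated, the adjoint can change sign, and both Girsanov's theorem and the comparison theorem are lost. The infinite horizon results known to us for anticipated equations, such as \cite{AHOP,Ham}, work in exponentially weighted $L^2$ spaces. For linear delay equations, mean square stability is characterized in \cite{AMR,AT}, and almost sure growth is studied in \cite{MS,S}. Bounded solutions are governed by a different quantity, the first absolute moment of the adjoint.

We consider the scalar equation
\begin{equation}\label{eq}
-dY(t)=f\big(t,Y(t),Y_a(t),Z(t),Z_a(t)\big)dt-Z(t)dW(t),\qquad t\in[0,\infty),
\end{equation}
where, as in \cite{C} but with possibly different densities $|\phi_1|,|\phi_2|\le1$,
\[
Y_a(t)=E_t\!\int\phi_1(t,t+\theta)Y(t+\theta)\alpha(d\theta),\qquad
Z_a(t)=E_t\!\int\phi_2(t,t+\theta)Z(t+\theta)\alpha(d\theta).
\]
Here $\alpha$ is any probability measure on $(0,\infty)$. The generator is Lipschitz and decreases in $y$ at rate at least $\rho$. Its Lipschitz constants in $(y_a,z,z_a)$ are $(\beta,b,c)$, with $c>0$. A \emph{bounded solution} has $Y$ and $E_t\int_t^{t+1}|Z|^2$ uniformly bounded. Our main object is the reflected ISDDE
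\begin{equation}\label{R}
dR=(-\rho R+\beta\,\alpha*R)\,dt+(bR+c\,\alpha*R)\,dB+dL,\qquad R(0)=1,\quad R=0\text{ on }(-\infty,0).
\end{equation}
In it, $B$ is a real Brownian motion, $\alpha*R(t)=\int R(t-\theta)\alpha(d\theta)$, $R\ge0$, and $L$ increases only when $R=0$. Put
\begin{equation}\label{crit}
M_T=\int_0^TER(t)\,dt,\qquad M=M(\rho,\alpha)=M_\infty,\qquad \rho^*=\inf\{\rho>0:M(\rho,\alpha)<\infty\}.
\end{equation}
We prove three results.
\begin{itemize}
\item \textbf{The exact threshold} (Theorem \ref{main1}). Every equation of the class has a bounded solution if and only if $\rho>\rho^*$, and the same is true for uniqueness. Above $\rho^*$, bounded terminal paths are forgotten. Moreover $\beta<\rho^*\le\beta+(b+c)^2/2$. Hence the theorem of Briand--Hu and Royer fails for every $\alpha$, even when $\beta=0$.
\item \textbf{Its size for short anticipation} (Theorem \ref{main2}). Rescale $\alpha$ to the time scale $\delta\to0$. If $\int e^{\kappa\sqrt\theta}\alpha(d\theta)<\infty$ for some $\kappa>0$, then $-\log(\rho^*-\beta)\sim I(\alpha)/\delta$, where $I(\alpha)$ is a deterministic minimal action. Otherwise $-\log(\rho^*-\beta)$ is $o(1/\delta)$, and we give its leading order by a formula in the tail of $\alpha$. By contrast, the mean square bound $(b+c)^2/2$ does not decrease with $\delta$.
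\item \textbf{A maximum principle on $[0,\infty)$} (Theorem \ref{smp}). For $\rho>\rho^*$, $C^1$ data with bounded derivatives and a compact convex control set, the optimality condition of \cite{C} is necessary. Under convexity it is sufficient. No transversality condition is assumed.
\end{itemize}
The rate $\rho^*$ is sharp for the class; a particular generator may be well posed below it.

In place of Girsanov's theorem we use a sharp majorization of all adjoint processes by $R$. The regulator $L$ then measures the mass created by sign changes. The majorization adapts the convex comparison method of Hajek \cite{Haj}, in the discrete-time form of Pag\`es \cite{P}. The action $I$ is of Freidlin--Wentzell type \cite{FW}. The duality formula comes from \cite{PY,CY,C}, and standard stochastic calculus is used as in \cite{RY}.

Section \ref{s2} proves the majorization and the basic estimates. Section \ref{s3} establishes the threshold, and Section \ref{s4} computes its asymptotics. Section \ref{s5} treats the control problem. Section \ref{s6} works out point-wise, exponential and long-memory anticipation.

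\section{Preliminary}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $E_t=E[\,\cdot\,|\mathcal F_t]$. Processes are progressive, and they vanish at negative times unless stated otherwise. We set $\sgn0=1$. Fix $\rho>0$, $\beta,b\ge0$ and $c>0$, and put $\sigma=b+c$. With $J_n=[n,n+1)$ and $T\in\mathbb N\cup\{\infty\}$, define
\[
\|g\|^2=\sup_{t\ge0}\Big\|E_t\int_t^{t+1}|g|^2\Big\|_\infty,\qquad
\pi_n(p)=E\Big[\big(E_n\operatorname*{ess\,sup}_{J_n}|p|^2\big)^{1/2}\Big],\qquad [p]_T=\sum_{n<T}\pi_n(p).
\]
A pair $(Y,Z)$ is \emph{bounded} if $Y$ is continuous and $\|Y\|_\infty+\|Z\|<\infty$. We assume the following.

\medskip
\textbf{(H2.1)} $\alpha$ is a probability measure on $(0,\infty)$. The fields $\phi_i(t,r)$, $t\le r$, are jointly measurable and progressive in $r$, and $|\phi_i|\le1$.

\textbf{(H2.2)} $f$ is real valued, progressive and uniformly Lipschitz in $y$, and $\|f(\cdot,0)\|<\infty$. The map $y\mapsto f+\rho y$ is nonincreasing, and
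\[
|f(t,y,y_a,z,z_a)-f(t,y,y_a',z',z_a')|\le\beta|y_a-y_a'|+b|z-z'|+c|z_a-z_a'|.
\]

Up to and including Lemma \ref{pert}, we also allow total mass $|\alpha|\le1$. In this section, constants $C$ depend only on $d,\beta,b,c$ and an upper bound for the Lipschitz constant in $y$. The conditional Jensen, Cauchy--Schwarz and Minkowski inequalities give
\begin{equation}\label{elem}
\|g_a\|\le\|g\|,\qquad E\int_0^T|p||g|\le[p]_T\|g\|,\qquad[\alpha*|p|]_T\le2|\alpha|\,[p]_T.
\end{equation}

If a bounded pair is prescribed on $[T,\infty)$, then \eqref{eq} has a unique square integrable solution on $[0,T]$. This follows from \cite[Theorem 4.1]{CY}, once the contribution of the prescribed pair to $(Y_a,Z_a)$ is absorbed into $f$. If the resulting $Y$ is bounded, then
\begin{equation}\label{Z}
\|Z\|\le C\big(\|Y\|_\infty+\|f(\cdot,0)\|+\|1_{(T,\infty)}Z\|\big).
\end{equation}
Indeed, It\^o's formula for $Y^2$ on $[t,T]$ gives $E_t\int_t^T|Z|^2\le C'+C'(E_t\int_t^T|Z|^2)^{1/2}$ for some constant $C'$, so $\|Z\|<\infty$. The same formula on $[t,(t+1)\wedge T]$ and \eqref{elem} give
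\[
\|1_{[0,T]}Z\|^2\le C\|Y\|_\infty\big(\|Y\|_\infty+\|f(\cdot,0)\|+\|Z\|\big),
\]
and \eqref{Z} follows. It also holds for bounded solutions with $T=\infty$.

Call coefficients \emph{admissible} if $A_1$ is bounded, $A_1\le-\rho$, $|A_2|\le\beta$, $|A_3|\le b$ and $|A_4|\le c$. By the usual linearization, solutions of \eqref{eq} and their differences satisfy equations
\begin{equation}\label{lin}
-dY=(A_1Y+A_2Y_a+A_3Z+A_4Z_a+g)\,dt-Z\,dW
\end{equation}
with admissible coefficients. Let $\mathcal D_ip(t)=\int_{(0,t]}\phi_i(t-\theta,t)p(t-\theta)\alpha(d\theta)$. The adjoint ISDDE with forcing $(g_1,g_2)$ is
\begin{equation}\label{adj}
dp=\big(A_1p+\mathcal D_1(A_2p)+g_1\big)dt+\big(A_3p+\mathcal D_2(A_4p)+g_2\big)dW,\qquad p(0)=x.
\end{equation}
If \eqref{lin} holds on $[0,T]$, then It\^o's formula for $pY$ and Fubini's theorem give
\begin{gather}
xY(0)+E\int_0^T(g_1Y+g_2Z)\,dt=E\int_0^Tpg\,dt+\mathcal R_T,\label{dual}\\
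\mathcal R_T=E[p(T)Y(T)]+E\int_0^Tp\,\big(A_2(1_{(T,\infty)}Y)_a+A_4(1_{(T,\infty)}Z)_a\big)dt.\notag
\end{gather}
This identity and the upper bounds below also hold, conditionally on $\mathcal F_t$, for equations started at time $t$.

For $x\ge0$ and a bounded deterministic function $h\ge0$, let $R^{x,h}$ solve \eqref{R} with initial value $x$ and with $\alpha*R+h$ in place of $\alpha*R$. The Skorokhod map is Lipschitz in the supremum norm, so Picard iteration gives a unique strong solution, with all moments locally bounded. Given the past at a stopping time $\tau$, the process $R(\tau+\cdot)$ has the law of $R^{x,h}$ with
\begin{equation}\label{restart}
x=R(\tau),\qquad h(t)=h^\tau(t):=\int_{(t,\infty)}R(\tau+t-\theta)\alpha(d\theta).
\end{equation}

\begin{lemma}[Sharp majorization]\label{maj}
\textup{(i)} If $x=1$ and $g_1=g_2=0$, then $E|p(t)|\le ER(t)$ for all admissible coefficients.

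\textup{(ii)} Let $x\ge0$, let $h$ be as above, and let $\eps>0$. There are admissible coefficients with $A_1=-\rho$, densities with $\phi_2=1$, and forcings with $|g_1|\le\beta h$ and $|g_2|\le ch$, such that
\[
\int_0^TE|p|\,dt\ge\int_0^TER^{x,h}\,dt-\eps M_T\qquad\text{for all }T<\infty.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a discrete value function.} Fix $t$ and let $\Delta=t/n$ with $n$ large. Put $w_j=\alpha((j\Delta,(j+1)\Delta])$, and let $\bar h_k$ be the mean of $h$ on $[k\Delta,(k+1)\Delta]$. For $r=(r_0,\dots,r_k)\ge0$, set
\[
Q_k(r)=\sum_{j\le k}w_jr_{k-j}+\bar h_k,\quad a_k(r)=(1-\rho\Delta)r_k+\beta\Delta Q_k(r),\quad s_k(r)=br_k+cQ_k(r).
\]
Consider the chain $r_0=x$, $r_{k+1}=|a_k(r)+s_k(r)\xi_k|$, where the $\xi_k$ are independent $N(0,\Delta)$ variables. It can be realized by running, on each cell, a reflected Brownian motion started at $a_k$ with volatility $s_k$. That process is the Skorokhod reflection of the Euler increments of \eqref{R}. The Lipschitz property and Gronwall's lemma therefore give $\max_{k\le n}|Er_k-ER^{x,h}(k\Delta)|\to0$.

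Define $F_n(r)=r_n$ and
\[
F_k(r)=\tilde F_k(r,a_k(r),s_k(r)),\qquad\tilde F_k(r,a,s)=EF_{k+1}(r,|a+s\xi_k|),
\]
so that $F_0(x)=Er_n$. Each $F_k$ is convex, positively homogeneous and nondecreasing in $(r,\bar h)$. Indeed, if $F_{k+1}$ has these properties, then $\tilde F_k$ is jointly convex, and it is even in $a$ and in $s$ separately. It is therefore nondecreasing in $|a|$ and in $|s|$. Since $a_k$ and $s_k$ are linear with nonnegative coefficients, $F_k$ inherits the properties.

\emph{Step 2: proof of (i).} On each cell, replace $A_1,A_3$ and the kernels $\phi_1(t-\theta,t)A_2(t-\theta)$ and $\phi_2(t-\theta,t)A_4(t-\theta)$ by their time averages over the preceding cell. On the first cell use $-\rho$ for $A_1$ and zero for the others. These approximations keep the bounds and converge in $L^2(dt\,d\alpha\,dP)$. By Gronwall's lemma, the corresponding Euler scheme converges to $p$ in $L^2$. Given the past, its next value $p_{k+1}$ has the law of $a+s\xi_k$, with $|a|\le a_k(|p|)$ and $|s|\le s_k(|p|)$. Hence $F_k(|p_0|,\dots,|p_k|)$ is a supermartingale, and $E|p_n|\le Er_n$.

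\emph{Step 3: proof of (ii).} Let $\lambda(t)>0$ be constant on each $J_j$. Solve the Lipschitz equation
\[
dp=(-\rho p+\beta\chi)\,dt+(b|p|+cQ)\,dW^1,\qquad Q=\alpha*|p|+h,\quad\chi=\sgn(p)\min(Q,\lambda|p|),
\]
with $p(0)=x$. It has the form \eqref{adj}. Take $A_2=\beta\sgn p$, $\phi_1(\cdot,t)=\chi(t)/Q(t)$ with $0/0=0$, and $g_1=\beta\phi_1h$. In the direction of $W^1$, take $A_3=b\sgn p$, $A_4=c\sgn p$ and $g_2=ch$.

Put $e=\beta(Q-\lambda|p|)^+$. In the Euler scheme of this equation, $|s|=s_k(|p|)$ and $|a|=a_k(|p|)-\Delta e_k$. By sublinearity, the Lipschitz constant of $F_{k+1}$ in its last variable is at most $Er^0_{n-k-1}$, where $r^0$ is the chain with $x=1$ and $h=0$. Summing the one-step losses and letting $n\to\infty$, we get
\[
E|p(t)|\ge ER^{x,h}(t)-\int_0^tER(t-u)\,Ee(u)\,du .
\]
It remains to arrange that $E\int_0^\infty e\le\eps$. Since $|\chi|\le Q$, the moments of $p$ on $J_j$ are bounded independently of $\lambda$. By Tanaka's formula, so are its expected local times, uniformly in the level. The occupation formula gives $E\int_{J_j}Q^21_{\{|p|\le y\}}\le C_jy$. For every $\eta\in(0,1)$,
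\[
e\le\beta\big(\eta+\eta Q^2+\eta^{-1}Q^21_{\{|p|\le1/(\eta\lambda)\}}\big).
\]
Choosing $\eta$ small and then $\lambda$ large on $J_j$ gives $E\int_{J_j}e\le\eps2^{-j-1}$.
\end{proof}

By \eqref{dual} and Lemma \ref{maj}(i), the solution of \eqref{lin} on $[0,T]$ with zero terminal pair satisfies
\begin{equation}\label{sup}
\|Y\|_\infty\le M_T\|g\|_\infty .
\end{equation}

\begin{lemma}\label{fwd}
For $T\in\mathbb N$,
\begin{gather}
[p]_T\le C(1+M_T)\big(|x|+[g_1]_T+[g_2]_T\big),\label{pest}\\
\int_0^TER^{x,h}\le C(1+M_T)(x+[h]_T),\qquad\sum_{n<T}E\sup_{J_n}R\le CM_T.\label{Rest}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Xi=|x|+[g_1]_T+[g_2]_T$. Solve \eqref{lin} with $g=\sgn p$ and zero terminal pair. Then \eqref{dual}, \eqref{sup} and \eqref{Z} give $\int_0^TE|p|\le C(1+M_T)\Xi$. With Lemma \ref{maj}(ii), this proves the first part of \eqref{Rest}.

Let $p_n^*=\sup_{J_n}|p|$, so that $p_n^*\le\int_{J_n}|p|+\osc_{J_n}p$. The Burkholder--Davis--Gundy and Minkowski inequalities give
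\[
\sum_{n<T}E\osc_{J_n}p\le C\sum_{n<T}E\|p\|_{L^2(J_n)}+C\Xi.
\]
Use $\|p\|_{L^2(J_n)}\le\eta p_n^*+\eta^{-1}\int_{J_n}|p|$ with $\eta$ small. This yields $\sum_{n<T}Ep_n^*\le C\int_0^TE|p|+C\Xi$. Reflection at most doubles oscillations, so the same argument proves the second part of \eqref{Rest}. Finally, the conditional $L^2$ estimate for \eqref{adj} on $J_n$ gives
\[
\pi_n(p)\le C\Big(E|p(n)|+\sum_{k=1}^n\alpha((k-1,k+1))Ep^*_{n-k}+\pi_n(g_1)+\pi_n(g_2)\Big).
\]
Summing over $n<T$ proves \eqref{pest}.
\end{proof}

\begin{lemma}\label{pert}
$M(\rho,\alpha)$ is nonincreasing in $\rho$. Let $\rho'\ge\rho$, $0\le\alpha'\le\alpha$ and $M'=M(\rho',\alpha')<\infty$. There is a constant $C$ such that $C(1+M')(\rho'-\rho+|\alpha-\alpha'|)\le1$ implies $M(\rho,\alpha)<\infty$.
\end{lemma}

\begin{proof}
By Lemma \ref{maj}, $M_T$ is the supremum of $\int_0^TE|p|$ over a class that shrinks as $\rho$ grows. For the second claim, take $p$ from Lemma \ref{maj}(ii) for $(\rho,\alpha)$, with $x=1$, $h=0$ and $\eps=1/2$. It solves \eqref{adj} for $(\rho',\alpha')$, with forcings of norm at most $C(\rho'-\rho+|\alpha-\alpha'|)[p]_T$. Hence \eqref{pest} bounds $[p]_T$ uniformly in $T$, and $M_T\le2[p]_T$.
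\end{proof}

From now on $|\alpha|=1$, unless stated otherwise. Suppose that $M<\infty$. Taking expectations in \eqref{R} along times $T\to\infty$ with $ER(T)\to0$ gives $EL(\infty)=(\rho-\beta)M-1$. Thus $\rho>\beta$, and for every $\theta>0$,
\begin{equation}\label{bal}
\rho-\beta\ge\frac1{\theta M}\int_0^\infty E[L(u+\theta)-L(u)]\,du.
\end{equation}

We estimate the right-hand side by changes of measure. Let $dQ/dP=\mathcal E(\int\lambda\,dB)$ with $\frac12\int\lambda^2\le\mathcal K$, and let $Q(A)\ge1/2$. Then
\begin{equation}\label{gir}
P(A)\ge\tfrac14\exp\big(-\mathcal K-\min(\mathcal K,\sqrt{8\mathcal K})\big).
\end{equation}
The first of these two bounds is Cauchy--Schwarz. The second is Chebyshev's inequality for the $Q$-martingale part of $\log(dP/dQ)$.

For $\ell>0$, the part of $\int_t^{t+\ell}\alpha*R$ that is already determined at time $t$ is
\begin{equation}\label{V}
V(t)=\int\!\int_{t-\theta}^{t\wedge(t-\theta+\ell)}R(r)\,dr\,\alpha(d\theta).
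\end{equation}

\begin{lemma}\label{strike}
At a finite stopping time $\tau$ with $V(\tau)>0$,
\[
P\big(L(\tau+\ell)-L(\tau)\ge V(\tau)\,\big|\,\mathcal F_\tau\big)\ge\tfrac14e^{-\kappa^2\ell},\qquad\kappa=\frac{\beta+2+2R(\tau)/V(\tau)}c.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_\tau$, and let $Q$ give $B$ the drift $-\kappa$ on $[\tau,\tau+\ell]$. Under $Q$, the drift of $R$ is at most $-(\kappa c-\beta)\,\alpha*R$. Let $\zeta$ be the first time at which $L-L(\tau)=V(\tau)$. Then
\[
0\le E^QR(\zeta\wedge(\tau+\ell))\le R(\tau)+V(\tau)-(\kappa c-\beta)V(\tau)\,Q(\zeta>\tau+\ell).
\]
So $Q(\zeta\le\tau+\ell)\ge1/2$, and \eqref{gir} applies.
\end{proof}

\section{The Critical Discount Rate}\label{s3}

\begin{theorem}\label{main1}
Let $\alpha$ be a probability measure on $(0,\infty)$, let $c>0$, and let $\rho^*$ be given by \eqref{crit}.

\textup{(i)} We have $\beta<\rho^*\le\beta+\sigma^2/2$, and $M<\infty$ if and only if $\rho>\rho^*$.

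\textup{(ii)} Let $\rho>\rho^*$. Under \textup{(H2.1)--(H2.2)}, equation \eqref{eq} has a unique bounded solution $(Y,Z)$. If $(Y',Z')$ is the bounded solution for the generator $f+g(t)$, where $\|g\|<\infty$, then
\begin{equation}\label{stab}
\|Y-Y'\|_\infty\le M\|g\|_\infty,\qquad\|Y-Y'\|_\infty+\|Z-Z'\|\le C(1+M)\|g\|.
\end{equation}
The first constant is the best possible for the class. If $Y^T$ solves \eqref{eq} on $[0,T]$, with terminal pairs bounded uniformly in $T$, then for a constant $C'$ independent of $t<T$,
\begin{equation}\label{forget}
|Y^T(t)-Y(t)|\le C'\int\min\Big(1,\frac{1+\theta}{T-t}\Big)\alpha(d\theta).
\end{equation}

\textup{(iii)} Let $0<\rho\le\rho^*$. Some equation \eqref{lin} with admissible coefficients, $A_1=-\rho$ and $g=0$ has a nonzero bounded solution. Another one, with $A_1=-\rho^*$ and bounded $g$, has no bounded solution. If $\beta=0$, both can be taken with $\phi_1=\phi_2=1$.
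\end{theorem}

\begin{proof}
(i) The last claim follows from Lemma \ref{pert}.

For the lower bound, let $M<\infty$, $\ell=1$ and $\vartheta=\int(\theta\wedge1)\alpha(d\theta)>0$. Then $\int_0^\infty EV=\vartheta M$, so $\int_0^\infty E[V;R\le2V/\vartheta]\ge\vartheta M/2$. By \eqref{bal} and Lemma \ref{strike},
\[
\rho-\beta\ge\frac\vartheta8\exp\Big(-\frac{(\beta+2+4/\vartheta)^2}{c^2}\Big).
\]

For the upper bound, put $w=\sum_{n\ge0}(1+\eps)^{-n}\alpha^{*n}*e^{-\eps|\cdot|}$. This function is positive and integrable on $\mathbb R$, with $|w'|\le\eps w$ and $\alpha*w\le(1+\eps)w$. By Cauchy--Schwarz, $(\alpha*R)^2/w\le(1+\eps)\,\alpha*(R^2/w)$. It\^o's formula for $R^2/w$ then gives
\[
\big(2\rho-\eps-(1+\eps)(2\beta+\sigma^2)\big)E\int_0^TR^2/w\le1/w(0).
\]
If $\rho>\beta+\sigma^2/2$ and $\eps$ is small, then $M^2\le\int w\cdot E\int_0^\infty R^2/w<\infty$.

(ii) Let $p$ denote the adjoint with $x=1$ and no forcing. By \eqref{pest}, $[p]_\infty\le C(1+M)$. Linearizing the equation of $Y^T$ and using \eqref{dual} from each starting time shows that $Y^T$ is bounded uniformly in $T$. By \eqref{Z}, so is $\|Z^T\|$.

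For any bounded pair and any integer $S\ge1$, the remainder in \eqref{dual} satisfies
\begin{equation}\label{rem}
|\mathcal R_S|\le C(\|Y\|_\infty+\|Z\|)\sum_{n<S}\alpha((S-n-1,\infty))\,\pi_n(p).
\end{equation}
Indeed, only lags above $S-n-1$ contribute on $J_n$, and $E|p(S)|\le\pi_{S-1}(p)$. In particular, $\mathcal R_S\to0$ as $S\to\infty$.

Suppose that two bounded pairs solve \eqref{eq} on $[0,T]$. Their difference $\hat Y$ satisfies $\hat Y(0)=\mathcal R_S$ for $1\le S\le T$. Averaging \eqref{rem} over these $S$ gives
\[
|\hat Y(0)|\le\frac{C'}{\lfloor T\rfloor}\sum_{0\le k<\lfloor T\rfloor}\alpha((k,\infty)).
\]
Starting at $t$ instead gives the bound in \eqref{forget} for $\hat Y(t)$. This proves uniqueness.

It also shows that $Y^T$ converges uniformly on compact time intervals. By It\^o's formula for $\hat Y^2$, the processes $Z^T$ converge locally in $L^2$. The anticipation terms then converge locally in $L^2$, by the uniform bounds and dominated convergence in $\theta$. The limit is a bounded solution, and it satisfies \eqref{forget}.

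Letting $T\to\infty$ in \eqref{dual} and using \eqref{Z} gives \eqref{stab}. For optimality, take $p$ from Lemma \ref{maj}(ii) with $x=1$ and $h=0$, and take $g=\sgn p$. The solution of \eqref{lin} then has $Y(0)=\int_0^\infty E|p|\ge(1-\eps)M$.

(iii) Take the coefficients of Lemma \ref{maj}(ii) with $x=1$, $h=0$ and $\eps=1/2$. If $\beta=0$, the density $\phi_1$ plays no role. Let $(Y^T,Z^T)$ solve \eqref{lin} on $[0,T]$, with $g=\sgn(p)/M_T$ and zero terminal pair. By \eqref{sup}, \eqref{Z} and \eqref{dual},
\[
\|Y^T\|_\infty\le1,\qquad\|Z^T\|\le C,\qquad Y^T(0)\ge1/2.
\]
By weak compactness and Mazur's lemma, convex combinations of $(Y^T(0),Y^T,Z^T)$ with $T\to\infty$ converge locally in $L^2$. Since $M_T\to\infty$, the limit is a bounded solution $(Y_0,Z_0)$ of \eqref{lin} with $g=0$ and $Y_0(0)\ge1/2$.

Now carry out this construction at $\rho=\rho^*$, and suppose that \eqref{lin} has a bounded solution for every bounded $g$. The bounded triples $(Y,Z,g)$ solving \eqref{lin} form a Banach space. By the open mapping theorem, solutions can be chosen with $\|Y\|_\infty+\|Z\|\le C'\|g\|_\infty$. Let $(Y_{n+1},Z_{n+1})$ be such a solution for $g=-\eps Y_n$. For small $\eps$, the series $\sum_{n\ge0}(Y_n,Z_n)$ converges to a nonzero bounded solution of the homogeneous equation with $A_1=-\rho^*-\eps$. This contradicts (ii).
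\end{proof}

\section{Short Anticipation}\label{s4}

\subsection{Formulation of the Result}

Let $\alpha_\delta$ be the image of $\alpha$ under $\theta\mapsto\delta\theta$, and let $\rho^*_\delta$ be its critical rate. Put
\[
G(\theta)=1-\log\alpha([\theta,\infty))\in[1,\infty].
\]
Call $\alpha$ \emph{light} if $\inf_{\theta>0}G(\theta)^2/\theta>0$, and \emph{heavy} otherwise. Lightness is equivalent to $\int e^{\kappa\sqrt\theta}\alpha(d\theta)<\infty$ for some $\kappa>0$.

A \emph{path} is a nonincreasing Lipschitz function $x$ on $(-\infty,T]$ that equals $1$ on $(-\infty,0]$ and is positive before $T$. Define
\[
S(x)=\frac12\int_0^T\Big(\frac{\dot x}{bx+c\,\alpha*x}\Big)^2dt,\qquad I=I(\alpha)=\inf\{S(x):T>0,\ x(T)=0\}.
\]
When $x(T)=0$, the denominator is at least $c\,\alpha*x(T)>0$, so $I<\infty$. Define also
\begin{gather*}
\Lambda(g,v)=\sup_{\lambda\ge1}\Big(\lambda g-\frac v2\lambda(\lambda-1)\Big)=g+\frac{((g-v/2)^+)^2}{2v},\\
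\Psi=\Psi(\delta)=\inf_{\theta>0}\Lambda\big(G(\theta),\sigma^2\delta\theta\big).
\end{gather*}

\begin{theorem}\label{main2}
Fix $\beta,b\ge0$, $c>0$ and a probability measure $\alpha$ on $(0,\infty)$. Let $\delta\to0$.

\textup{(i)} If $\alpha$ is light, then $0<I<\infty$ and $-\log(\rho^*_\delta-\beta)\sim I/\delta$.

\textup{(ii)} If $\alpha$ is heavy, then $\Psi\to\infty$, $\delta\Psi\to0$ and $-\log(\rho^*_\delta-\beta)\sim\Psi(\delta)$.
\end{theorem}

The function $\Lambda$ increases in $g$ and is nonincreasing in $v$. It is homogeneous of degree one, and $v\Lambda$ increases in $v$. For $\kappa,\kappa'\in(0,1]$ we thus have
\begin{equation}\label{Lam}
\max\Big(g,\frac{g^2}{2v}\Big)\le\Lambda(g,v)\le g+\frac{g^2}{2v},\qquad\Lambda(\kappa g,v/\kappa')\ge\kappa^2\kappa'\Lambda(g,v).
\end{equation}
The first pair of bounds gives $\Psi\to\infty$. For heavy $\alpha$, it also gives $\delta\Psi\to0$.

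\begin{lemma}\label{act}
If a positive path satisfies $\alpha*x(T)\ge Kx(T)$ with $K>\sigma/c$, then $S(x)\ge(1-\sigma/(cK))^2I$. Moreover,
\[
I\le\liminf_{\theta\to\infty}\frac{G(\theta)^2}{2\sigma^2\theta},
\]
and $I>0$ if $\alpha$ is light.
\end{lemma}

\begin{proof}
Subtracting $x(T)$ from $x$ lowers the denominator in $S$ by $\sigma x(T)$. That denominator is at least $c\,\alpha*x(T)\ge cKx(T)$. Normalizing $x-x(T)$ and stopping it at its first zero proves the first claim.

The path $x(t)=\exp(-t(G(\theta)+\log K)/\theta)$, $0\le t\le\theta$, meets this hypothesis. Its action is at most $(G(\theta)+\log K)^2/(2\sigma^2\theta)$. Letting $\theta\to\infty$ and then $K\to\infty$ proves the second claim.

Finally, let $x(T)=0$, and let $t_0$ be the first time at which $\alpha*x=2x$. On $[0,t_0]$ the denominator is at most $2\sigma x$. By Cauchy--Schwarz, $\log(x(t_0-\theta)/x(t_0))\le2\sigma\sqrt{2S(x)\theta}$. Hence $\int e^{2\sigma\sqrt{2S(x)\theta}}\alpha(d\theta)\ge2$. For light $\alpha$, this bounds $S(x)$ away from zero.
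\end{proof}

The next two subsections prove Theorem \ref{main2}. Write $\Phi=I/\delta$ in the light case and $\Phi=\Psi$ in the heavy case. Constants may depend on the fixed parameters of the proof, but not on $\delta$, which is taken small last.

\subsection{The Lower Bound}

We show that $\rho^*_\delta-\beta\ge e^{-(1+o(1))\Phi}$. Let $R$ solve \eqref{R} for $\alpha_\delta$, with $\rho\in(\rho^*_\delta,\beta+\sigma^2]$, so that $M<\infty$. Write $\Sigma=bR+c\,\alpha_\delta*R$. We bound the right-hand side of \eqref{bal}, uniformly in $\rho$.

\medskip\noindent\emph{The light case.} By \eqref{Rest}, $\int_0^\infty E\sup_{t\le1}h^u(t)\,du\le CM$. The set of $(u,\omega)$ on which $\sup_{t\le1}h^u(t)\le2CR(u)$ therefore carries at least half of the measure $R\,du\,dP$. Condition on $\mathcal F_u$ at such a point. By homogeneity and a time shift, take $u=0$, $R(0)=1$ and $L(0)=0$.

Fix a path $x$ with $x(T)=0$ and a small $\eta>0$. Choose $\ell$ with $\alpha((\ell,\infty))\le\eta$. Put $y(t)=x(t/\delta-\ell)$ and $t_1=\delta(\ell+T)$. Let $\zeta$ be the first time $t\ge0$ at which $|R-y|=3\eta$. On $[0,\zeta\wedge t_1]$, both $R$ and $\Sigma$ are bounded by a constant. On $[\delta\ell,\zeta\wedge t_1]$,
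\[
\Sigma\ge by+c\,\alpha_\delta*y-4\sigma\eta\ge(1-C_x\eta)(by+c\,\alpha_\delta*y).
\]
Let $Q$ give $B$ the drift $(1+\eta)\dot y/\Sigma$ on the latter interval. In \eqref{gir} we may then take $\mathcal K=(1+C_x'\eta)S(x)/\delta$.

Under $Q$, up to $\zeta\wedge t_1$, the process $R$ is the Skorokhod reflection of $(1+\eta)y-\eta+e$, where $E^Q\sup e^2\le C\delta$. The reflection of the nonincreasing function $(1+\eta)y-\eta$ is its positive part. This is within $\eta$ of $y$, and its regulator equals $\eta$ at $t_1$. On $\{\sup|e|\le\eta/2\}$ we therefore have $\zeta>t_1$ and $L(t_1)\ge\eta/2$. Now \eqref{bal} and \eqref{gir} give
\[
\rho-\beta\ge\frac\eta{16t_1}e^{-\mathcal K-\sqrt{8\mathcal K}}.
\]
Let $\delta\to0$, then $\eta\to0$, and minimize over $x$.

\medskip\noindent\emph{The heavy case.} We let $R$ fall to the level of its own distant memory, and then apply Lemma \ref{strike}.

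\emph{Step 1: scales.} Choose $\theta$ and $g=G(\theta/\delta)$ with $\Lambda(g,\sigma^2\theta)\le\Psi+1$. If $\sigma^2\theta>2g$, lower $\theta$ to $2g/\sigma^2$ and keep $g$; this leaves $\Lambda$ unchanged. Put $\mu=g/\theta\ge\sigma^2/2$ and $\kappa_0=\mu/\sigma-\sigma/2$. Then
\[
\alpha_\delta([\theta,\infty))\ge e^{-g},\qquad g+\kappa_0^2\theta/2\le\Psi+1,\qquad\mu g\le2\sigma^2(\Psi+1)=o(1/\delta).
\]
It follows in turn that $\delta\mu\to0$, $\theta/\delta\to\infty$, $g\to\infty$ and $\mu=o(\Psi)$. Also $\theta\le C\Psi$. Use \eqref{V} for $\alpha_\delta$ with $\ell=1/\mu$, and set
\[
\Theta(t)=\int\!\int_{t-\theta'}^t\big(1-\mu(r+\theta'-t)\big)^+R(r)\,dr\,\alpha_\delta(d\theta').
\]
Then $0\le\Theta\le V$ and $\dot\Theta=\vartheta R-\alpha_\delta*R+\mu V$, where $\vartheta=\int(1-\mu\theta')^+\alpha_\delta(d\theta')\to1$.

\emph{Step 2: starting points.} The variable
\[
F(u)=\mu\int_{[\theta,\infty)}\int_{u+\theta-\ell}^{u+\theta}R(r-\theta')\,dr\,\alpha_\delta(d\theta')
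\]
is $\mathcal F_u$-measurable. It satisfies $F(u)\le\mu V(t_1)$, where $t_1=u+\theta-\ell$. Since $\int_0^\infty EF\ge e^{-g}M$,
\begin{equation}\label{mass}
\int_0^\infty E[F(u);R(u)\le2e^gF(u)]\,du\ge\tfrac12e^{-g}M.
\end{equation}
Condition on $\mathcal F_u$ on this event, with $F(u)>0$, and normalize so that $F(u)=1$.

\emph{Step 3: the fall.} Fix $s\in(0,1)$ and then a small $\eta>0$. The constants $C$ in this step do not depend on $s$ or $\eta$. Let $\zeta$ be the first time $t\ge u$ at which $\mu V\ge\eta(R+1)$ or $L-L(u)=1$. Let $Q$ give $B$ the drift $-\kappa$ on $[u,t_1]$, where $\kappa=\kappa_0+2s\mu/\sigma$. Put
\[
k=\kappa+(1-s)\sigma,\qquad N=R+1+(\beta-kc)\Theta.
\]
Since $|\beta-kc|\le C\mu$, we have $|N-(R+1)|\le C\eta(R+1)$ before $\zeta$.

Use $\Sigma^2/N\ge2\sigma\Sigma-\sigma^2N$ and $\rho\ge\beta$. Before $\zeta$, the $Q$-drift of $N^s$, divided by $sN^{s-1}$, is at most
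\begin{align*}
&-\rho R+\beta\,\alpha_\delta*R-k\Sigma+(\beta-kc)\dot\Theta+\tfrac{1-s}2\sigma^2N\\
&\quad=\big(-\rho-kb+(\beta-kc)\vartheta\big)R+(\beta-kc)\mu V+\tfrac{1-s}2\sigma^2N\\
&\quad\le-\big(k\sigma-\tfrac{1-s}2\sigma^2\big)N+C\mu(\eta+1-\vartheta)N+C\mu.
\end{align*}
Here $k\sigma-\frac{1-s}2\sigma^2\ge(1+s)\mu$. For small $\eta$ and $\delta$, the last line is thus at most $-\mu N+C\mu$. The regulator adds at most $2\,dL$ to $dN^s$. Applying It\^o's formula to $e^{s\mu(t-t_1)}N^s$ gives
\[
E^Q[N(t_1)^s;\zeta>t_1]\le e^{-s(g-1)}(4e^g+2)^s+C\le C.
\]
On $\{\zeta>t_1\}$ we have $1\le\mu V(t_1)<\eta(R(t_1)+1)$, so $N(t_1)\ge1/(2\eta)$. Hence $Q(\zeta\le t_1)\ge1/2$ for small $\eta$. Since $\mu^2\theta=\mu g\le C\Psi$, \eqref{gir} yields
\[
P(\zeta\le t_1\,|\,\mathcal F_u)\ge\exp\big(-\kappa_0^2\theta/2-Cs\Psi-o(\Psi)\big).
\]

\emph{Step 4: conclusion.} At time $\zeta\le t_1$, either $L$ has already increased by $1$, or $V\ge\eta/\mu$ and $R/V\le\mu/\eta$. In the second case, Lemma \ref{strike} shows that $L$ increases by $\eta/\mu$ within time $\ell$, with probability at least $e^{-C_\eta\mu}=e^{-o(\Psi)}$. Combining this with \eqref{mass} and \eqref{bal}, we get
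\[
\rho-\beta\ge\exp\big(-g-\kappa_0^2\theta/2-Cs\Psi-o(\Psi)\big)\ge e^{-(1+Cs+o(1))\Psi}.
\]
Since $s$ is arbitrary, the lower bound follows.

\subsection{The Upper Bound}

Fix $\kappa\in(0,1)$ and put $\eps=e^{-\kappa^2\Phi}$. We show that $\rho^*_\delta\le\beta+\eps$ for small $\delta$. The parameters $\eta\in(0,1/20)$ and $K>1$ are chosen below, depending on $\kappa$.

\medskip\noindent\emph{Step 1: truncation.} Let $\alpha'$ be the restriction of $\alpha_\delta$ to $(0,\Phi^2]$. Then
\begin{equation}\label{trunc}
|\alpha_\delta-\alpha'|\le e^{1-\Phi},\qquad\int\theta^q\alpha'(d\theta)\to0\quad\text{for each }q>0.
\end{equation}
The first bound follows from $G(\Phi^2/\delta)\ge\Phi$. This is clear for light $\alpha$. For heavy $\alpha$, its failure would give $\Lambda(G(\Phi^2/\delta),\sigma^2\Phi^2)=G(\Phi^2/\delta)<\Psi$. For the second bound, split the integral at $\theta=1$ and use $\Phi\le CG(1/\delta)^2$, which holds in both cases.

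\medskip\noindent\emph{Step 2: reduction to a stopping time.} Let $R$ solve \eqref{R} for $\alpha'$, with $\rho=\beta|\alpha'|+\eps$. Put
\[
N(t)=R(t)+\beta\int\!\int_{t-\theta}^tR(u)\,du\,\alpha'(d\theta),\qquad\nu=\frac{bR+c\,\alpha'*R}N.
\]
Until $R$ vanishes, $dN=-\eps R\,dt+\nu N\,dB$. Thus $N=\exp(-X-\eps\int_0^\cdot R/N)$, where $X=-\int_0^\cdot\nu\,dB+\frac12\int_0^\cdot\nu^2$. Define
\[
r(t,\theta)=\max_{(t-\theta)^+\le u\le t}(X(t)-X(u)),\qquad D(t)=\int e^{(1+\eta)r(t,\theta)}\alpha'(d\theta),
\]
and let $\tau$ be the first time at which $D=K$.

Let $t$ precede both $\tau$ and the first zero of $R$. For small $\delta$ we have $\eps\Phi^2\le\eta$. Hence $R(u)\le e^{\eta+r(t,\theta)}N(t)$ whenever $t-\theta\le u\le t$ and $\theta\le\Phi^2$. H\"older's inequality and \eqref{trunc} then give
\begin{equation}\label{nu}
\nu\le b+ce^\eta\int e^{r}d\alpha'\le\sigma e^\eta K,\qquad N-R\le\beta e^\eta N\int\theta e^rd\alpha'\le N/2.
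\end{equation}
Since $\nu$ is bounded, neither $N$ nor $R$ can vanish up to time $\tau$.

Let $T=\Phi/\eps$, stop $X$ at $\tau\wedge T$, and put $\nu=0$ afterwards. Under $dP^*=e^{-X(T)}dP$, we have $dX=-\nu\,dB^*-\frac12\nu^2dt$ for a Brownian motion $B^*$. We claim that
\begin{equation}\label{claim}
P^*(\tau\le T)\le Te^{-\kappa\Phi}.
\end{equation}

Assume this for the moment. Since $N(\cdot\wedge\tau)$ is a supermartingale and $R\ge N/2$ up to $\tau$,
\[
E\int_0^\tau R\le1/\eps,\qquad E[N(\tau);\tau<\infty]\le P^*(\tau\le T)+e^{-\eps T/2}=o(\Phi^{-2}).
\]
In \eqref{restart} we have $x\le N(\tau)$ and $h^\tau\le e^\eta KN(\tau)1_{[0,\Phi^2]}$. By \eqref{Rest}, for every integer $S$,
\[
M_S\le1/\eps+C\Phi^2(1+M_S)E[N(\tau);\tau<\infty].
\]
Hence $M(\rho,\alpha')\le3/\eps$. Lemma \ref{pert} and \eqref{trunc} now give $M(\rho,\alpha_\delta)<\infty$, so $\rho^*_\delta\le\beta+\eps$. It remains to prove \eqref{claim}.

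\medskip\noindent\emph{Step 3: rises of $X$.} For $g\ge\eta$ and $v>0$, let $\mathcal A(g,v)$ be the event that $X(t)-X(u)\ge g$ and $\int_u^t\nu^2\le v$ for some $u\le t\le T$. Then
\begin{equation}\label{rise}
P^*(\mathcal A(g,v))\le CTe^{-(1-\eta)\Lambda(g,v)}.
\end{equation}
To see this, take the maximizer $\lambda$ in the definition of $\Lambda$. It satisfies $\lambda\le1+2\Lambda/\eta$. Put $U=\lambda X-\frac12\lambda(\lambda-1)\int_0^\cdot\nu^2$, and let $\underline U$ be its running minimum. Both $e^U$ and $e^{U-\underline U}+\underline U$ are local martingales under $P^*$. On $\mathcal A(g,v)$, the process $U-\underline U$ reaches $\Lambda$. Optional stopping bounds the probability by $e^{-\Lambda}(1-E^*\underline U(T))\le C\lambda^2Te^{-\Lambda}$, which proves \eqref{rise}.

For integers $j\ge2$, let $\theta_j=\max\{\theta:G(\theta/\delta)\le j\}$. The maximum exists because $G$ is left continuous, and $\alpha_\delta((\theta_j,\infty))\le e^{1-j}$. Put $\mathcal A_j=\mathcal A(e^{-2\eta}j,e^{8\eta}\sigma^2\theta_j)$. By \eqref{Lam} and \eqref{rise},
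\begin{equation}\label{Aj}
P^*(\mathcal A_j)\le CT\exp\big(-(1-13\eta)\Lambda(j,\sigma^2\theta_j)\big).
\end{equation}
If $r(t,\theta_j)\le e^{-2\eta}j$, then the lags in $(\theta_{j-1},\theta_j]$ contribute at most $\exp(2-j+(1+\eta)e^{-2\eta}j)$ to $D(t)$. These bounds are summable. Fix $j_0$ such that their sum over $j>j_0$ is at most $\eta$.

\medskip\noindent\emph{Step 4: the heavy case.} Take $K=1+3\eta$, so that $\nu\le e^{4\eta}\sigma$. Outside $\mathcal A(\eta,e^{8\eta}\sigma^2\theta_{j_0})$ and the events $\mathcal A_j$ with $j>j_0$, we have $D\le e^{(1+\eta)\eta}+\eta<K$ up to $\tau\wedge T$. Hence $\tau>T$ there.

Since $\theta_{j_0}\le C\delta$, the first event has probability at most $CTe^{-1/(C\delta)}$. This is negligible because $\delta\Psi\to0$. Moreover $\Lambda(j,\sigma^2\theta_j)\ge\max(j,\Psi)$. Summing \eqref{Aj} proves \eqref{claim} as soon as $1-13\eta>\kappa$.

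\medskip\noindent\emph{Step 5: the light case.} Take $K$ large, and put $I'=e^{-10\eta}(1-4\sigma/(cK))^2I$. Let $T_0=0$, and let $T_i$ be the first time after $T_{i-1}$ at which $X$ exceeds its minimum since $T_{i-1}$ by $\eta$. Call $[T_{i-1},T_i]$ the $i$-th step. Let $n(t,\theta)$ count the points $T_i$, $i\ge1$, in $(t-\theta,t]$. Then $r(t,\theta)\le\eta(n(t,\theta)+1)$.

By H\"older's inequality and $D\le K$, there is a constant $\ell$ such that lags above $\delta\ell$ contribute at most $\eta$ to $\int e^rd\alpha'$. Thus \eqref{nu} gives
\begin{equation}\label{q}
\nu\le e^{3\eta}(b+cq),\qquad q(t)=\int e^{\eta\,n(t,\theta\wedge\delta\ell)}\alpha_\delta(d\theta)\ge1.
\end{equation}

Put $v_i=\int_{T_{i-1}}^{T_i}\nu^2$ and $S_i=\eta^2/(2v_i)$, with $S_i=0$ if $T_i=\infty$. The drift of $X$ is nonpositive. A time change and L\'evy's theorem on reflected Brownian motion therefore give
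\[
P^*(S_i\ge y\,|\,\mathcal F_{T_{i-1}})\le2e^{-y},\qquad E^*[e^{(1-\eta)S_i}\,|\,\mathcal F_{T_{i-1}}]\le2/\eta.
\]
Since $\nu$ is bounded, each step lasts at least a fixed time with conditional probability at least $1/2$. Hence $\sum_iP^*(T_i\le T)\le CT$. Let $m=\lceil\delta^{-7/8}\rceil$, and let $\mathcal B$ be the event that some $2m$ consecutive $S_i$ have sum at least $I'/\delta$. Then
\begin{equation}\label{B}
P^*(\mathcal B)\le CT(2/\eta)^{2m}e^{-(1-\eta)I'/\delta}\le Te^{-(1-2\eta)I'/\delta}.
\end{equation}

Work outside $\mathcal B$. By Cauchy--Schwarz, any $m$ consecutive completed steps last at least $m^2\delta/C\ge\delta^{-3/4}/C$ in total. So one of them lasts longer than $\delta\ell$. Also, an interval of length $\theta^\circ=\delta^{-1/2}$ contains at most $m$ of the points $T_i$. We bound $D(t)$ for $t\le\tau\wedge T$ in two parts.

\emph{Lags up to $\theta^\circ$ contribute less than $K/2$.} Suppose not, and let $T_j$ be the last point not after $t$. Since $K$ is large, $j\ge2$. If $j\le2m$, put $k=1$. Otherwise choose $k\in(j-2m,j-m]$ with $T_k-T_{k-1}>\delta\ell$. Define
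\[
\xi=0\text{ on }(-\infty,T_k],\qquad\dot\xi=\eta\nu^2/v_i\text{ on }[T_{i-1},T_i]\text{ for }k<i\le j,\qquad x=e^{-(1+\eta)\xi}.
\]
The function $\xi$ gains $\eta$ on each of these steps. On $[T_k,T_j]$, only the points $T_k,\dots,T_j$ enter $q$. Hence $\alpha_\delta*x/x\ge e^{-\eta}q$ there, and \eqref{q} gives $\nu\le e^{4\eta}(b+c\,\alpha_\delta*x/x)$. The path $x(T_k+\delta\,\cdot)$ therefore has action at most
\[
\delta(1+\eta)^2e^{8\eta}\sum_{k<i\le j}S_i<e^{10\eta}I'.
\]
On the other hand, all points in $(t-\theta^\circ,t]$ are among $T_k,\dots,T_j$. So $r(t,\theta)\le\xi(T_j)-\xi(T_j-\theta)+2\eta$ for $\theta\le\theta^\circ$. This gives $\alpha_\delta*x(T_j)\ge(K/4)x(T_j)$. By Lemma \ref{act}, the action is at least $e^{10\eta}I'$, a contradiction.

\emph{Lags above $\theta^\circ$.} We have $q=1$ except within time $\delta\ell$ after a point $T_i$. In an interval of length $\theta\ge\theta^\circ$, these exceptional times have measure at most $\delta\ell m(\theta/\theta^\circ+2)=o(\theta)$. By \eqref{q} and \eqref{nu}, $\int\nu^2\le e^{8\eta}\sigma^2\theta$ on such an interval. For small $\delta$, every $j$ with $\theta_j\ge\theta^\circ$ exceeds $j_0$. Outside the corresponding events $\mathcal A_j$, the lags above $\theta^\circ$ thus contribute at most $\eta$. For these $j$, Lemma \ref{act} and \eqref{Lam} give $\Lambda(j,\sigma^2\theta_j)\ge\max(j,I'/\delta)$.

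Outside $\mathcal B$ and these events, $D<K/2+\eta<K$, so $\tau>T$. By \eqref{Aj} and \eqref{B},
\[
P^*(\tau\le T)\le Te^{-(1-14\eta)I'/\delta}.
\]
For $K$ large and $\eta$ small, this is \eqref{claim}. Theorem \ref{main2} is proved. \qed

\section{Optimal Control Problem}\label{s5}

Let $U\subset\mathbb R^k$ be compact and convex. Controls are progressive $U$-valued processes on $[0,\infty)$, with a fixed $U$-valued history. For a third density $\phi_3$ as in (H2.1), put $v_d(t)=\int\phi_3(t-\theta,t)v(t-\theta)\alpha(d\theta)$. Write $\Gamma=(Y,Y_a,Z,Z_a)$. The state is the bounded solution of \eqref{eq} with generator $f(t,\Gamma,v,v_d)$, and we minimize
\[
J(v)=E\int_0^\infty\psi(t)\,l(t,\Gamma^v,v,v_d)\,dt+\gamma(Y^v(0)).
\]

\textbf{(H5.1)} $f$ and $l$ are progressive and $C^1$ in $(\Gamma,v,v_d)$, with bounded derivatives. For each $(v,v_d)$, $f$ satisfies (H2.2), with the same constants and with $\rho>\rho^*$. Also $\|l(\cdot,0)\|<\infty$ and $\gamma\in C^1$. The deterministic weight $\psi\ge0$ is bounded, nonincreasing and integrable.

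\medskip
Let $H=\psi l-pf$. Along a control $u$, the adjoint equation of \cite{C} reads
\begin{equation}\label{cadj}
dp=-(H_y+\mathcal D_1H_{y_a})\,dt-(H_z+\mathcal D_2H_{z_a})\,dW,\qquad p(0)=-\gamma'(Y^u(0)).
\end{equation}

\begin{theorem}\label{smp}
Assume \textup{(H2.1)} and \textup{(H5.1)}. Then $[p]_\infty<\infty$. If $u$ is optimal, then a.e., a.s., for all $v\in U$,
\begin{equation}\label{mp}
\langle\mathcal G(t),v-u(t)\rangle\ge0,\qquad\mathcal G(t)=H_v(t)+E_t\!\int\phi_3(t,t+\theta)H_{v_d}(t+\theta)\alpha(d\theta).
\end{equation}
Conversely, if $\gamma$ is convex and $H(t,\cdot,p(t))$ is convex in $(\Gamma,v,v_d)$, then \eqref{mp} implies that $u$ is optimal.
\end{theorem}

\begin{proof}
Equation \eqref{cadj} is \eqref{adj} with coefficients $f_\Gamma$ and with $[g_i]_\infty\le C[\psi]_\infty$. So $[p]_\infty<\infty$ by \eqref{pest}.

Let $v$ be any control, and let a hat denote the value under $v$ minus the value under $u$, with $p$ fixed. Then $\hat Y$ solves \eqref{lin} with $g=\hat f-f_\Gamma\hat\Gamma$. By \eqref{rem}, we may let $T\to\infty$ in \eqref{dual}. This gives $\gamma'(Y^u(0))\hat Y(0)=-E\int_0^\infty(p\hat f+H_\Gamma\hat\Gamma)$. By Fubini's theorem,
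\begin{align*}
J(v)-J(u)={}&E\int_0^\infty\langle\mathcal G,\hat v\rangle\,dt+E\int_0^\infty\big(\hat H-H_\Gamma\hat\Gamma-H_v\hat v-H_{v_d}\hat v_d\big)dt\\
&+\big(\hat\gamma-\gamma'(Y^u(0))\hat Y(0)\big).
\end{align*}
Under convexity the last two terms are nonnegative, which proves sufficiency.

For necessity, replace $v$ by $u+\eps(v-u)$. By \eqref{stab}, $\|\hat Y\|_\infty+\|\hat\Gamma\|\le C\eps$, so the third term is $o(\eps)$. The second term is at most
\[
C\eps\sum_nE\Big(E_n\int_{J_n}(|p|+\psi)^2\varpi_\eps^2\Big)^{1/2}
\]
in absolute value. Here $\varpi_\eps$ is the oscillation of the derivatives of $f$ and $l$ along the perturbation segment. It is bounded and tends to zero locally in measure. By dominated convergence, the second term is $o(\eps)$. Hence $E\int_0^\infty\langle\mathcal G,v-u\rangle\ge0$ for every control $v$. Changing $u$ to a constant on an arbitrary progressive set yields \eqref{mp}.
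\end{proof}

\section{Applications}\label{s6}

\subsection{Point-wise Anticipation}

Let $d=1$ and $\beta=b=0$, and let $\alpha_\delta$ be the Dirac mass at $\delta$. The threshold of the whole class is then attained by an equation with constant coefficients.

\begin{proposition}
For $\rho,c,\delta>0$, the equation
\[
-dY(t)=\big(-\rho Y(t)+cE_tZ(t+\delta)\big)dt-Z(t)dW(t),\qquad t\ge0,
\]
has a nonzero bounded solution if and only if $\rho\le\rho^*_\delta$. As $\delta\to0$, we have $c^2\delta\log\rho^*_\delta\to-I_0$ for an absolute constant $I_0\in(0,1/2]$.
\end{proposition}

\begin{proof}
The adjoint is $dp=-\rho p\,dt+cp(t-\delta)dW$. By Tanaka's formula, $|p|$ solves \eqref{R} with $dB=\sgn(p(t))\sgn(p(t-\delta))\,dW$. The proof of Theorem \ref{main1}(iii) therefore applies to this $p$, and part (ii) gives the converse. The limit is Theorem \ref{main2}(i). The path $x=1-t$ gives $I_0\le1/2$.
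\end{proof}

Add a control $v\in[-1,1]$ to the generator, and prescribe a zero terminal pair at $T$. By \eqref{dual}, the minimum of $Y(0)$ is $-M_T$. Thus the optimal values stay bounded as $T\to\infty$ exactly when $\rho>\rho^*_\delta$. In comparison, $\int_0^\infty Ep^2<\infty$ requires $\rho>c^2/2$, for every $\delta$.

\subsection{Exponentially Weighted Anticipation}

The climate model of \cite{C} uses exponential weights. For such weights the constant in Theorem \ref{main2} is explicit.

\begin{proposition}
If $\alpha_\delta(d\theta)=\delta^{-1}e^{-\theta/\delta}d\theta$, then
\[
\lim_{\delta\to0}\delta\log(\rho^*_\delta-\beta)=-\int_0^1\frac{2y(1-y)}{(by+c)^2}\,dy.
\]
For $b=0$, the limit is $-1/(3c^2)$.
\end{proposition}

\begin{proof}
Here $(\alpha*x)'=x-\alpha*x$. Along a path ending at zero, $y=x/(\alpha*x)$ moves from $1$ to $0$, and
\[
S(x)=\int_0^T\frac{(\dot y-y(1-y))^2}{2(by+c)^2}\,dt\ge-\int_0^T\frac{2\dot y\,y(1-y)}{(by+c)^2}\,dt.
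\]
To approach equality, let $\dot y=-y(1-y)$ between the levels $1-\eps$ and $\eps$. Cross each of the two end intervals linearly in unit time. The resulting $x$ is nonincreasing, and the extra action is $O(\eps^2)$.
\end{proof}

\begin{remark}
For $b=\beta=0$, the constant coefficient adjoint with this kernel reduces to a Schr\"odinger equation with a white noise potential. The exponent $1/(3c^2\delta)$ agrees with the Lifshitz tail of that model \cite{Hal}. Its first absolute moment is studied in \cite{FLRT}.
\end{remark}

\subsection{Long Memory}

\begin{proposition}
Let $\delta\to0$. If $\alpha([\theta,\infty))\asymp\theta^{-q}$ as $\theta\to\infty$, with $q>0$, then $\rho^*_\delta-\beta=\delta^{q+o(1)}$. If $\alpha([\theta,\infty))=e^{-\theta^q}$ with $0<q<1/2$, then
\[
-\log(\rho^*_\delta-\beta)\sim\frac{(1-q)^2}{1-2q}\Big(\frac{2(1-2q)}{\sigma^2\delta}\Big)^{q/(1-q)}.
\]
\end{proposition}

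\begin{proof}
Both measures are heavy. In the first case put $a=\log(1/\delta)$. The choice $\theta=a^2/\delta$ gives $\Psi\le(q+o(1))a$. For the reverse bound, use $\Lambda\ge G(\theta)$ when $\theta\ge1/(a^2\delta)$, and $\Lambda\ge a^2/(2\sigma^2)$ otherwise.

In the second case, near-minimizers tend to infinity, so by \eqref{Lam} we may replace $G$ by $\theta^q$. The minimum of $\Lambda(\theta^q,\sigma^2\delta\theta)$ is attained where $\sigma^2\delta\theta=2(1-2q)\theta^q$. Substituting gives the stated value.
\end{proof}

\section{Conclusion}

For scalar Lipschitz IABSDEs on $[0,\infty)$, one reflected delay equation decides whether bounded solutions exist and are unique throughout a class with given constants (Theorem \ref{main1}). Anticipation of $Z$ always raises the required discount rate. For short anticipation, Theorem \ref{main2} gives the size of the increase to logarithmic precision, with a change of regime at tails of order $e^{-\sqrt\theta}$. Above the threshold, the maximum principle of Theorem \ref{smp} needs no condition at infinity.

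We have not determined the prefactors in Theorem \ref{main2}, and our proofs use that $Y$ is scalar. Since $\rho^*>0$, uniqueness of bounded solutions is unavailable for the class as the discount vanishes. It would be interesting to know whether ergodic equations with anticipated $Z$ can still be solved among Markovian solutions, under a mixing assumption.

\end{document}
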